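\documentclass[12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\bfu{{\mathbf{u}}}
\def\bfv{{\mathbf{v}}}
\def\bfe{{\mathbf{e}}}
\def\hdiv{{H(\mathrm{div})}}
\newcommand{\opnorm}[1]{\mathopen{|\mkern-1.5mu|\mkern-1.5mu|}#1%
  \mathclose{|\mkern-1.5mu|\mkern-1.5mu|}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A short proof of the weighted-norm bounds for a mixed finite
  element tide model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kirby and Kernell justified a weighted-norm preconditioner for the
linearized rotating shallow water equations by two separate arguments, one
for continuity and one for an inf-sup condition.  We prove continuity with
one application of the Cauchy-Schwarz inequality and deduce the inf-sup
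condition from it, using the fact that a $2\times 2$ matrix has determinant
one.  As in their work, the drag is nonnegative and the divergence maps the
momentum space into the elevation space.  Both constants improve.  In
particular, the inf-sup bound rises from $\sqrt{3}/6$ to $(\sqrt{5}-1)/2$,
the largest value that holds for all meshes and parameters.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Tide models are used to study coastal flooding, sediment transport, and ocean
circulation, and mixed finite elements allow them to be solved on meshes that
follow a coastline.  For the linearized rotating shallow water equations,
Cotter and Kirby~\cite{CoKi} analyzed such methods with linear drag, and
Cotter, Graber, and Kirby~\cite{CoGrKi} treated nonlinear drag.  Implicit
time-stepping leads to a large nonsymmetric system at every step, so a good
preconditioner is needed.

Kirby and Kernell~\cite{KiKe}, following the approach
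of~\cite{AFW,Ki,MaWi}, precondition this system with a weighted inner product
on $\hdiv\times L^2$.  Their main result~\cite[Theorems~3.1 and~3.2]{KiKe} is
that the bilinear form of the system has continuity constant at most
$\max\{2,1+k/\epsilon\}$ and inf-sup constant at least $\sqrt{3}/6$, where
$k$ is half the time step and $\epsilon$ is the Rossby number.  For
continuity, they bound five terms individually and recombine them by a
discrete Cauchy-Schwarz inequality.  For the inf-sup condition, they start
afresh: they construct a test function, absorb a cross term by Young's
inequality, and estimate the norm of the test function.  Cotter, Kirby, and
Morris~\cite{CoKiMo} use the same two arguments for a multi-layer model.

The purpose of this paper is to show that one estimate is enough.  Suitably
grouped, the form is a single inner product, which gives continuity.  For a
fixed trial function, the inf-sup condition then reduces to a $2\times 2$
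matrix that does not contain the Coriolis parameter and has determinant one.
Its two singular values are reciprocals, so the upper bound already proved
supplies the lower bound.  Under the hypotheses of~\cite{KiKe}, namely
nonnegative drag, a Coriolis parameter bounded by one, and a divergence that
maps the momentum space into the elevation space, we obtain the better
constants $\max\{\varphi,\sqrt{1+k^2/\epsilon^2}\}$ and $1/\varphi$.  Here and
below,
\[
  \varphi=\frac{1+\sqrt{5}}{2}.
\]

The golden ratio is familiar from Schur complement preconditioning of
symmetric saddle point problems~\cite{Ku,MuGoWa}.  Without rotation, a change
of sign makes the tide system symmetric, and our two constants are then a case
of results of Sogn and Zulehner~\cite[Theorems~2.1 and~2.2]{SoZu}; see
also~\cite[Proposition~1]{PaKoVa} for a short proof for matrices.  The closest
antecedent of our determinant argument is in Southworth and
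Olivier~\cite[Theorem~2.1]{SoOl}, where preconditioning with an exact Schur
complement produces eigenvalues in reciprocal pairs.  These results do not
cover the rotating problem, which is nonsymmetric and whose preconditioner is
not the exact Schur complement, and we do not use them.  Our argument handles
rotation because it works on a subspace chosen from the trial function, which
need not be invariant under the operator.

Section~\ref{sec:model} recalls the model and its discretization.
Section~\ref{sec:precond} proves the two bounds and then discusses their
sharpness and the preconditioner without damping.  Some concluding remarks
appear in Section~\ref{sec:conc}.

\section{Description of the discrete tide model}
\label{sec:model}
On a planar domain or oriented surface $\Omega$, the linearized momentum $u$
and surface elevation $\eta$ satisfy
\begin{equation}
\begin{split}
  \frac{1}{H}u_t+\frac{f}{H\epsilon}u^\perp
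  +\frac{\beta}{\epsilon^2}\nabla\eta+\frac{C}{H}u&=F,\\
  \eta_t+\nabla\cdot u&=0,
\end{split}
\end{equation}
where $u^\perp$ is the rotation of $u$ through a right angle and $F$ is the
forcing.  The Rossby number $\epsilon$ and Burger number $\beta$ are positive
constants.  The depth $H$, drag $C$, and Coriolis parameter $f$ may vary in
space.  We assume that $H$ lies between two positive constants and that
\[
  0\leq C\leq C^*,\qquad |f|\leq f^*\leq 1.
\]

Throughout, $V\subset\hdiv$ and $W\subset L^2$ are real linear subspaces with
\begin{equation}
  \label{eq:div}
  \nabla\cdot V\subset W.
\end{equation}
This covers $\hdiv\times L^2$ itself and the mixed finite element pairs
$V_h\times W_h$ of~\cite{KiKe}, with or without a vanishing normal trace.  A
Crank-Nicolson step of length $\Delta t=2k>0$ requires the solution of a
variational problem on $V\times W$.  With $\bfu=(u,\eta)$, $\bfv=(v,w)$, and
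the second equation scaled by $\beta/\epsilon^2$, its bilinear form is the
following sum of $L^2$ inner products:
\begin{equation}
  \label{eq:weakform}
  \begin{split}
  a(\bfu,\bfv)={}&\left(\frac{1+Ck}{H}u,v\right)
  +\left(\frac{fk}{\epsilon H}u^\perp,v\right)
  -\frac{\beta k}{\epsilon^2}(\eta,\nabla\cdot v)\\
  &+\frac{\beta}{\epsilon^2}(\eta,w)
  +\frac{\beta k}{\epsilon^2}(\nabla\cdot u,w).
  \end{split}
\end{equation}

The preconditioner comes from the inner product
\begin{equation}
  \label{eq:ip}
  ((\bfu,\bfv))=\left(\frac{1+Ck}{H}u,v\right)
  +\frac{k^2\beta}{\epsilon^2}(\nabla\cdot u,\nabla\cdot v)
  +\frac{\beta}{\epsilon^2}(\eta,w),
\end{equation}
whose norm we denote by $\opnorm{\cdot}$.\footnote{This is the inner product
used in the inf-sup calculation and the code of~\cite{KiKe}.  In the arXiv
version, the displayed norm has $1+Ck$ inside the square, and the displayed
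inner product has an additional term $(u,v)$.  We read both as misprints.
Either change enlarges the norm, so Theorem~\ref{thm:cont} remains true, but
either rules out a parameter-independent inf-sup bound.  Indeed, for $f=0$,
constant $C$ and $H$, and $\bfu=(u,0)$ with $\nabla\cdot u=0$, the supremum
in~\eqref{eq:infsup} would be $1/(1+Ck)$ or $(1+Ck)/(1+Ck+H)$, respectively.}
When the spaces are finite-dimensional, $A$ and $P$ denote the matrices
of~\eqref{eq:weakform} and~\eqref{eq:ip} in a common basis.

\section{Preconditioning}
\label{sec:precond}
We first absorb the parameters into the notation.  For vector fields and for
scalars, respectively, put
\[
  \langle u,v\rangle=\left(\frac{1+Ck}{H}u,v\right),\qquad
  \langle\eta,w\rangle=\frac{\beta}{\epsilon^2}(\eta,w),
\]
and let $\|\cdot\|$ denote the corresponding \emph{weighted} norms.  With
$Du=k\nabla\cdot u$ and $\theta=\frac{fk}{\epsilon(1+Ck)}$, the definitions
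above read
\begin{align}
  a(\bfu,\bfv)&=\langle u+\theta u^\perp,v\rangle-\langle\eta,Dv\rangle
  +\langle Du+\eta,w\rangle,\label{eq:a}\\
  \opnorm{\bfv}^2&=\|v\|^2+\|Dv\|^2+\|w\|^2.\label{eq:norm}
\end{align}

\subsection{Weighted-norm estimates}
Each term of~\eqref{eq:a} is paired with one term of~\eqref{eq:norm}, and this
gives continuity.

\begin{theorem}
  \label{thm:cont}
  Under the assumptions of Section~\ref{sec:model}, all
  $\bfu,\bfv\in V\times W$ satisfy
  \begin{equation}
    |a(\bfu,\bfv)|\leq K\opnorm{\bfu}\,\opnorm{\bfv},\qquad
    K=\max\Bigl\{\varphi,\sqrt{1+(f^*k/\epsilon)^2}\Bigr\}.
  \end{equation}
\end{theorem}
\begin{proof}
  By Cauchy-Schwarz,
  \[
    a(\bfu,\bfv)^2\leq
    \left(\|u+\theta u^\perp\|^2+\|\eta\|^2+\|Du+\eta\|^2\right)
    \opnorm{\bfv}^2.
  \]
  Since $u^\perp\cdot u=0$, the first term is at most
  $(1+(f^*k/\epsilon)^2)\|u\|^2$.  The other two sum to at most
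  $\varphi^2(\|Du\|^2+\|\eta\|^2)$, since the symmetric matrix
  $\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$ that takes
  $(Du,\eta)$ to $(\eta,Du+\eta)$ has eigenvalues $\varphi$ and $-1/\varphi$.
\end{proof}

The inf-sup condition, for arbitrary $f$, follows from the case $f=0$ of this
bound.

\begin{theorem}
  \label{thm:infsup}
  Under the assumptions of Section~\ref{sec:model},
  including~\eqref{eq:div}, every nonzero $\bfu\in V\times W$ satisfies
  \begin{equation}
    \label{eq:infsup}
    \sup_{0\neq\bfv\in V\times W}
    \frac{a(\bfu,\bfv)}{\opnorm{\bfu}\,\opnorm{\bfv}}\geq\frac{1}{\varphi}.
  \end{equation}
\end{theorem}
\begin{proof}
  If $Du=0$, then $a(\bfu,\bfu)=\opnorm{\bfu}^2$ and we are done.  Otherwise,
  scale $\bfu$ so that $\|u\|^2+\|Du\|^2=1$, and let $t=\|Du\|$.  The space
  $Y=\spn\{u\}\times\spn\{Du,\eta\}$ contains $\bfu$ and lies in $V\times W$
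  by~\eqref{eq:div}.  It therefore suffices to show that the matrix of $a$ in
  an orthonormal basis of $Y$ has no singular value below $1/\varphi$.

  Take $\bfe_1=(u,0)$, $\bfe_2=(0,Du/t)$, and, if $\dim Y=3$, a unit vector
  $\bfe_3=(0,w)$ in $Y$ with $\langle Du,w\rangle=0$.  By~\eqref{eq:a} and
  $u^\perp\cdot u=0$, the matrix with entries $a(\bfe_j,\bfe_i)$ is $M$ or
  $\diag(M,1)$, where
  \begin{equation}
    \label{eq:M}
    M=\begin{bmatrix}1-t^2&-t\\ t&1\end{bmatrix}.
  \end{equation}
  This does not depend on $f$, so Theorem~\ref{thm:cont} with $f=f^*=0$ shows
  that both singular values of $M$ are at most $\varphi$.  Their product is
  $\det M=1$, so both are at least $1/\varphi$.
\end{proof}

Because $K\leq\max\{2,1+k/\epsilon\}$ and $1/\varphi>\sqrt{3}/6$, this
completes the proof of Theorems~3.1 and~3.2 of~\cite{KiKe}.  The rest of the
paper consists of comments and consequences.

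The determinant explains the choice of weights.  Eliminating the elevation
from~\eqref{eq:a} leaves the Schur complement
$\langle u+\theta u^\perp,v\rangle+\langle Du,Dv\rangle$.  This differs from
the momentum block of the preconditioner only by a skew form, and a skew form
vanishes on a line.  On $Y$, therefore, the preconditioner contains the exact
Schur complement and has the same determinant as the system.

If an explicit test function is wanted, the grouping~\eqref{eq:a} also
shortens the calculation for the one chosen in~\cite{KiKe}, which is
$\bfv=(u,w)$ with $w=Du+\eta$.  Since
$2\langle\eta,Du\rangle=\|w\|^2-\|Du\|^2-\|\eta\|^2$, we have
\[
  2a(\bfu,\bfv)=2\|u\|^2+\|Du\|^2+\|\eta\|^2+\|w\|^2.
\]
The right side is at least $\opnorm{\bfu}^2$ and at least $\opnorm{\bfv}^2$,
hence at least $\opnorm{\bfu}\,\opnorm{\bfv}$.  This gives the inf-sup bound
$1/2$, which lies between $\sqrt{3}/6$ and $1/\varphi$.

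As in~\cite{KiKe}, the two theorems control the spectrum of the preconditioned
matrix.
\begin{corollary}
  If $V$ and $W$ are finite-dimensional and satisfy~\eqref{eq:div}, then every
  eigenvalue $\lambda$ of $P^{-1}A$ satisfies $1/\varphi\leq|\lambda|\leq K$.
  If $k\leq\epsilon$, then $K=\varphi$.
\end{corollary}
\begin{proof}
  The matrix $P^{-1}A$ represents the operator $B$ defined by
  $((B\bfu,\bfv))=a(\bfu,\bfv)$, and the theorems say that
  $\varphi^{-2}\opnorm{\bfu}^2\leq\opnorm{B\bfu}^2\leq K^2\opnorm{\bfu}^2$.
  Apply this to the real and imaginary parts of an eigenvector and add.  The
  last statement holds because $\sqrt{2}<\varphi$.
\end{proof}

\subsection{Sharpness of the constants}
The matrix~\eqref{eq:M} also shows that neither $\varphi$ nor $1/\varphi$ can
be improved uniformly in the mesh and parameters.

\begin{proposition}
  Let $f=0$ and fix the other parameters.  Let $V_h\times W_h$ be
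  finite-dimensional spaces satisfying~\eqref{eq:div} such that
  $\max_{0\neq u\in V_h}\|Du\|/\|u\|\to\infty$ as $h\to0$.  Then the best
  continuity and inf-sup constants of $a$ on $V_h\times W_h$ tend to $\varphi$
  and $1/\varphi$, respectively.
\end{proposition}
\begin{proof}
  Let $u\in V_h$ maximize $t=\|Du\|$ subject to $\|u\|^2+\|Du\|^2=1$.  Then
  $t\to1$ as $h\to0$, and
  \[
    \langle Du,Dv\rangle
    =t^2\left(\langle u,v\rangle+\langle Du,Dv\rangle\right)
    \qquad\text{for all }v\in V_h.
  \]
  Hence, if $\bfv=(v,w)$ is orthogonal to $\bfe_1=(u,0)$ and
  $\bfe_2=(0,Du/t)$, then
  $\langle Du,Dv\rangle=\langle u,v\rangle=\langle Du,w\rangle=0$, and so
  $a(\bfe_1,\bfv)=a(\bfe_2,\bfv)=0$.  For trial functions in
  $\spn\{\bfe_1,\bfe_2\}$, the supremum in~\eqref{eq:infsup} is thus attained
  in that plane, and both singular values of $M$ occur as values of it.  As
  $t\to1$, they tend to the singular values $\varphi$ and $1/\varphi$ of
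  $\left[\begin{smallmatrix}0&-1\\1&1\end{smallmatrix}\right]$.
  Theorems~\ref{thm:cont} and~\ref{thm:infsup} give the opposite inequalities.
\end{proof}

The hypothesis holds whenever the spaces $V_h$ approximate all smooth,
compactly supported fields in $\hdiv$, because the divergence is unbounded on
$L^2$.  The other entry in $K$ cannot be lowered in general either.  On a
bounded planar domain with $V=\hdiv$, $C=0$, and $f=f^*$, take a constant
field $u\neq0$.  Then $\bfu=(u,0)$ and $\bfv=(u+\theta u^\perp,0)$ give
$a(\bfu,\bfv)=\sqrt{1+(f^*k/\epsilon)^2}\,\opnorm{\bfu}\,\opnorm{\bfv}$.

\subsection{Leaving the damping out of the preconditioner}
To avoid rebuilding the preconditioner when the drag changes, Kirby and
Kernell also use the norm $\opnorm{\cdot}_*$ obtained by setting $C=0$
in~\eqref{eq:ip}.  Their comparison of the two norms carries over with the new
constants.

\begin{corollary}
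  Under the assumptions of Section~\ref{sec:model}, the form $a$ has
  continuity constant at most $(1+C^*k)K$ and inf-sup constant at least
  $1/\varphi$ with respect to $\opnorm{\cdot}_*$.
\end{corollary}
\begin{proof}
  Insert
  $\opnorm{\cdot}_*^2\leq\opnorm{\cdot}^2\leq(1+C^*k)\opnorm{\cdot}_*^2$ into
  Theorems~\ref{thm:cont} and~\ref{thm:infsup}.
\end{proof}

For a nonlinear drag $g(u)$, a Newton step at the state $u_0$ replaces $C$ by
the matrix field $g'(u_0)$.  Both theorems still hold if this field is
bounded, symmetric, and positive semidefinite.  In that case
$\theta=\frac{fk}{\epsilon}(I+kC)^{-1}$, and we still have
$\langle\theta u^\perp,u\rangle=0$ and
$\|\theta u^\perp\|\leq(f^*k/\epsilon)\|u\|$, which are the only properties of
$\theta$ that the proofs need.

\section{Conclusions}
\label{sec:conc}
The analysis of the weighted-norm preconditioner of~\cite{KiKe} reduces to one
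Cauchy-Schwarz estimate and one determinant.  The argument treats the
continuous and discrete problems together and uses nothing about the spaces
except $\nabla\cdot V\subset W$.  It also shows why rotation enters only the
upper bound: the lower bound can be checked along one momentum direction at a
time, where the Coriolis term vanishes.

The preconditioner itself is unchanged, so we refer to~\cite{KiKe} for
numerical results.  Like the bounds given there, ours control conditioning and
the moduli of eigenvalues, and we do not derive a GMRES convergence rate from
them.

\begin{thebibliography}{99}

\bibitem{CoKi}
C.~J. Cotter, R.~C. Kirby, Mixed finite elements for global tide models,
Numer. Math. 133 (2016) 255--277.

\bibitem{CoGrKi}
C.~J. Cotter, P.~J. Graber, R.~C. Kirby, Mixed finite elements for global tide
models with nonlinear damping, Numer. Math. 140 (2018), arXiv:1706.01352.

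\bibitem{KiKe}
R.~C. Kirby, T. Kernell, Preconditioning mixed finite elements for tide
models, Comput. Math. Appl. 82 (2021) 212--227.  Theorem numbers refer to
arXiv:2003.01632.

\bibitem{AFW}
D.~N. Arnold, R.~S. Falk, R. Winther, Preconditioning in $H(\mathrm{div})$ and
applications, Math. Comp. 66 (1997) 957--984.

\bibitem{Ki}
R.~C. Kirby, From functional analysis to iterative methods, SIAM Rev. 52
(2010) 269--293.

\bibitem{MaWi}
K.-A. Mardal, R. Winther, Preconditioning discretizations of systems of
partial differential equations, Numer. Linear Algebra Appl. 18 (2011) 1--40.

\bibitem{CoKiMo}
C.~J. Cotter, R.~C. Kirby, H. Morris, Weighted-norm preconditioners for a
multilayer tide model, SIAM J. Sci. Comput. 45 (2023), arXiv:2207.02116.

\bibitem{Ku}
Yu.~A. Kuznetsov, Efficient iterative solvers for elliptic finite element
problems on nonmatching grids, Russian J. Numer. Anal. Math. Modelling 10
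(1995) 187--211.

\bibitem{MuGoWa}
M.~F. Murphy, G.~H. Golub, A.~J. Wathen, A note on preconditioning for
indefinite linear systems, SIAM J. Sci. Comput. 21 (2000) 1969--1972.

\bibitem{SoZu}
J. Sogn, W. Zulehner, Schur complement preconditioners for multiple saddle
point problems of block tridiagonal form with application to optimization
problems, arXiv:1708.09245 (2017).

\bibitem{PaKoVa}
W. Pazner, T. Kolev, P. Vassilevski, Matrix-free GPU-accelerated saddle-point
solvers for high-order problems in $H(\mathrm{div})$, arXiv:2304.12387 (2023).

\bibitem{SoOl}
B.~S. Southworth, S. Olivier, A note on $2\times2$ block-diagonal
preconditioning, arXiv:2001.00711 (2020).

\end{thebibliography}

\end{document}
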